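# Optimal Switching Exponents for Neural ODE Trajectory Approximation of the Continuity Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elamvazhuthi, Gharesifard, Bertozzi and Osher proved that a neural ODE with piecewise constant weights can follow, within any Wasserstein-2 error $\epsilon$, each compactly supported solution of a continuity equation with a bounded Lipschitz vector field. We determine how many constant pieces this takes for the ReLU activation in dimension $d\ge4$. The worst-case number is $\epsilon^{-5/3+2/(3d)+o(1)}$ if the size and the Lipschitz constant of the field are prescribed, and $\epsilon^{-5/3+o(1)}$ if only its size is. In particular, the exponent stays bounded as the dimension grows. If the initial measure has no atoms, the construction applies to every continuous curve of measures, including the geodesics of optimal transport.

## I. INTRODUCTION

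Neural ordinary differential equations (ODEs) model deep residual networks as control systems whose inputs are the weights [2], [3]. For piecewise constant weights, the number of pieces plays the role of depth. It is therefore a natural measure of the cost of a control task.

The best understood task is to steer one probability measure close to another. This is possible in Wasserstein distance [4], [6], in total variation [5] and in relative entropy [7]. Geshkovski and Ruiz-Balet [8] use one neuron to approximate a diffeomorphism together with its pushforward. Their general construction takes at best of order $\epsilon^{-d}$ switches, and they obtain $O(\epsilon^{-2})$ for flows of $H^s$ fields with $s>d/2+2$. They leave open how to exploit additional neurons. These results concern the final time.

The work closest to this paper is [1], where the whole trajectory of a bounded Lipschitz field is approximated. That result gives no bound on the number of pieces, and its authors ask about non-Lipschitz fields such as those of optimal transport. Elamvazhuthi [9] later estimated the number of switches with which a narrow neural ODE imitates a given wide one. Finitely many trajectories are tracked in [10] by means of additional memory variables. Guo [11] shows that describing the path of maps generated by a Lipschitz field takes about $\epsilon^{-d}$ bits. We know of no earlier matching bounds on the number of pieces for the problem of [1].

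*Statement of Contributions:* For ReLU and $d\ge4$, we find the optimal exponent in the main theorem of [1], with no further hypothesis on the field or the initial measure. The exponent is $5/3-2/(3d)$, and it becomes $5/3$ if the bound must be independent of the Lipschitz constant. The upper bounds use four neurons, and the lower bounds allow all $d$. As in [1], the weights are unrestricted real numbers, and the upper bounds rely on this. For atomless initial measures we also remove all regularity assumptions on the target curve except continuity.

## II. PROBLEM FORMULATION AND MOTIVATION

Given an activation function $\sigma:\mathbb R\to\mathbb R$, let $\Sigma:\mathbb R^d\to\mathbb R^d$ apply it to each coordinate. Unless stated otherwise, $\sigma(s)=\max\{s,0\}$ is the ReLU. The neural ODE is
$$\dot x=A(t)\Sigma(W(t)x+\theta(t)),\qquad t\in[0,T],\tag{1}$$
with controls $A(t),W(t)\in\mathbb R^{d\times d}$ and $\theta(t)\in\mathbb R^d$. If $x(0)$ has law $\mu_0$, then the law $\hat\mu_t$ of $x(t)$ solves
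$$\partial_t\hat\mu+\nabla\cdot\big(A(t)\Sigma(W(t)x+\theta(t))\,\hat\mu\big)=0,\qquad\hat\mu_0=\mu_0.\tag{2}$$

For a curve $\mu$ of probability measures, let $\mathcal N(\mu,\epsilon)$ be the least $N$ such that some control, constant on each of $N$ intervals partitioning $[0,T]$, gives
$$\sup_{t\in[0,T]}W_2(\hat\mu_t,\mu_t)\le\epsilon .$$

**Problem II.1.** *For which curves is $\mathcal N(\mu,\epsilon)$ finite, and how large can it be as $\epsilon\to0$?*

The constraint holds at every instant. A control may act very fast, but it can never gather the mass in a convenient place, as endpoint constructions often do.

## III. NOTATION AND PRELIMINARIES

We write $\mathcal P_2(\mathbb R^d)$ for the probability measures with finite second moment, $W_2$ for the Wasserstein-2 distance, and $F_\#\mu$ for a pushforward; see [23]. The closed ball of radius $R$ about the origin is $B_R$.

**Assumption III.1.** The field $V:[0,T]\times\mathbb R^d\to\mathbb R^d$ is bounded, measurable in $t$, and Lipschitz in $x$ uniformly in $t$.

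Let $F_{t,s}$ be the flow of such a field from time $s$ to time $t$. The unique weak solution of $\partial_t\mu+\nabla\cdot(V\mu)=0$ is $\mu_t=(F_{t,0})_\#\mu_0$. Fix $R,L,T>0$ and define two classes of these solutions:

- $\mathcal C_{\rm bdd}$ consists of those with $\operatorname{supp}\mu_0\subset B_R$ and $|V|\le L$;
- $\mathcal C_{\rm lip}$ consists of those for which, in addition, every $V_t$ is $L$-Lipschitz.

Positive constants $c,C$ depend only on $d,R,L,T$ and may change from line to line. The symbol $\omega(h)$ stands for $\exp(C\sqrt{\log(1/h)})$, which is $h^{-o(1)}$.

**Assumption III.2.** The activation $\sigma$ is globally Lipschitz, and the functions $\sigma(w\cdot x+\theta)$ span a dense subspace of $C(\mathbb R^d)$ for locally uniform convergence.

A *neuron of size* $|\gamma|$ is a function $\gamma\,\sigma(v\cdot(x,1))$ with $v\in\mathbb R^{d+1}$ and $|v|_\infty=1$. We use four known results.

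**(F1)** [1, Theorem IV.1] For any activation satisfying Assumption III.2, any field satisfying Assumption III.1 and any compactly supported $\mu_0$, the number $\mathcal N(\mu,\epsilon)$ is finite for all $\epsilon>0$.

**(F2)** [12, Corollary 2.4(3), with $k=\alpha=1$] Let $f:\mathbb R^d\to\mathbb R$ be 1-Lipschitz and bounded by 1. For each $n$, some sum of $n$ ReLU neurons, of total size at most $Cn^{(d+1)/(2d)}$, is within $Cn^{-1/d}$ of $f$ on $[0,1]^d$.

**(F3)** [13] For $d\ge2$, any $s$ points of $\mathbb R^d$ can be ordered so that every open half-space separates at most $Cs^{1-1/d}$ consecutive pairs.

**(F4)** (Kronecker) If $r_1,\dots,r_n$ are linearly independent over $\mathbb Q$, then $\{(tr_1,\dots,tr_n):t\ge0\}$ is dense modulo $\mathbb Z^n$.

## IV. ANALYSIS

We first state the results.

**Theorem IV.1 (Main Result).** *Let $\sigma$ be the ReLU and $d\ge4$. The following hold for $0<\epsilon<c$.*

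*(i) For $(\mathcal C,\alpha)=(\mathcal C_{\rm lip},\frac53-\frac2{3d})$ and for $(\mathcal C,\alpha)=(\mathcal C_{\rm bdd},\frac53)$,*
$$\frac{c\,\epsilon^{-\alpha}}{\log(1/\epsilon)}\ \le\ \sup_{\mu\in\mathcal C}\mathcal N(\mu,\epsilon)\ \le\ \epsilon^{-\alpha}\,e^{C\sqrt{\log(1/\epsilon)}}.$$

*(ii) Let $\mu\in C([0,T];\mathcal P_2(\mathbb R^d))$ have all its supports in $B_R$, and let $\mu_0$ be atomless. If $[0,T]$ splits into $K$ intervals on each of which $\mu$ has $W_2$-diameter at most $\epsilon$, then*
$$\mathcal N(\mu,C\epsilon)\le C\epsilon^{-4/3}+K\epsilon^{-2/3}\omega(\epsilon).$$

Part (ii) answers the question of [1] on non-Lipschitz fields when $d\ge4$. Some condition on atoms is needed there, because a flow cannot split an atom.

**Corollary IV.2 (Continuous Curves and Geodesics).** *Let $d\ge4$, let $\sigma$ satisfy Assumption III.2, and let $\mu_0$ be atomless with compact support. Then $\mathcal N(\mu,\epsilon)<\infty$ for every $\epsilon>0$ and every $\mu\in C([0,T];\mathcal P_2(\mathbb R^d))$ starting at $\mu_0$. If $\sigma$ is the ReLU and $\mu$ is a $W_2$-geodesic with endpoints supported in $B_R$, then $\mathcal N(\mu,\epsilon)\le\epsilon^{-5/3}\omega(\epsilon)$ for $\epsilon<c$.*

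The exponent has a geometric explanation. Flattening a slab of width $r$ and mass $r$ costs $r^{3/2}$ in $W_2$, so we can afford $r=\epsilon^{2/3}$. The flattened coordinate then serves as a register in which all particles of the slab compute at once. We first write the future of each particle into the low-order digits of its position. One pass over the $\epsilon^{-2/3}$ slabs then reads and executes the next move of every particle. General bounded fields need $1/\epsilon$ passes, and Lipschitz fields need fewer.

Several ingredients come from earlier work. Compressing mass into clusters appears in [4], and preparing a memory before tracking in [10]. Composed zigzags and the curve they generate come from [14], [15], and the realization of shifts by flows from [16]. Fitting values by Kronecker's theorem follows [17], [18]. The device of computing, using the result and undoing the computation comes from [19], [20].

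Up to and including Proposition IV.10, we assume $\operatorname{supp}\mu_0\subset[0,1]^d$ and set $h=1/b$, where $b$ is a large power of two.

A *state* is a bounded $\mathbb R^d$-valued random variable on $(\mathbb R^d,\mu_0)$, and $\|\cdot\|$ is the $L^2(\mu_0)$ norm. Thus $W_2(X_\#\mu_0,Y_\#\mu_0)\le\|X-Y\|$. We denote open balls of $L^2$ by $\mathcal U(X,r)$.

A *piece* is the flow, for a finite time, of a field $\sum_{l=1}^4a_l\sigma(w_l\cdot x+\theta_l)$ with $a_l,w_l\in\mathbb R^d$. By rescaling $A$, a constant control in (1) runs a piece on any prescribed time interval. Successive pieces applied to a state produce a *path* of states.

For an open set $\mathcal U\subset L^2$, we write
$$X\xrightarrow{\,n\,}Y\quad\text{in }\mathcal U$$
if $Y\in\mathcal U$ and $Y$ is an $L^2$ limit of endpoints of paths that start at $X$, lie in $\mathcal U$ and have at most $n$ pieces. This relation persists when $Y$ passes to a limit in $\mathcal U$. The first lemma shows that it can be chained.

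**Lemma IV.3.** *Suppose $X^{l-1}\xrightarrow{n_l}X^l$ in $\mathcal U_l$ for $l=1,\dots,m$. Then there are paths from $X^0$, ending arbitrarily near $X^m$, made of $m$ parts, where the $l$th part has at most $n_l$ pieces and lies in $\mathcal U_l$.*

*Proof.* Choose the last part first, starting from $X^{m-1}$. It traces a compact subset of $\mathcal U_m$, and its flow maps are uniformly Lipschitz on $L^2$. The same pieces therefore work from every state close enough to $X^{m-1}$. Now use induction on $m$. ∎

Next we choose the slabs.

**Lemma IV.4.** *For a random variable $\xi$ with values in $[-1,2]$, there are at most $Ch^{-2/3}$ disjoint open intervals $I$ whose union contains $\xi$ almost surely, each with $|I|^2\mu_0(\xi\in I)\le h^2$.*

*Proof.* Cover $[-1,2]$ by consecutive intervals of length $h$ whose endpoints have probability zero. Group them from left to right. Each group starts with one interval and is extended as long as its length and probability both remain at most $h^{2/3}$. Every group satisfies the inequality. Any two consecutive groups have total length or total probability above $h^{2/3}$, which bounds the number of groups. ∎

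We now describe the register. Fix a state $X$, an index $j$, and a bounded open interval $I$ with midpoint $a$. Put $E=\{X_j\in I\}$ and assume $|I|^2\mu_0(E)\le h^2$.

Let $\zeta$ be the continuous function that equals $s-a$ on $[a-\ell,a+\ell]$, vanishes outside $I$, and is affine on the two remaining intervals. Here $\ell<|I|/2$ is taken as close to $|I|/2$ as each use requires. The function $\zeta$ is a sum of four neurons. We call the flow of $\zeta(x_j)e_j$ a *dilation* and that of $-\zeta(x_j)e_j$ a *contraction*. Both fix the points with $x_j\notin I$. In the limit of infinite time, a contraction *collapses* $I$ to $a$, and a dilation sends $I\setminus\{a\}$ to the endpoints of $I$.

For a random variable $u$ on $E$ with $\|u\|_\infty<|I|/2$, let $X[u]$ be $X$ with its $j$th coordinate replaced by $a+u$ on $E$. Then $\|X[u]-X\|\le h$, and a collapse gives $X\xrightarrow{1}X[0]$.

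For bounded $u,v$, we write *$u\Rightarrow v$ at cost $n$* if
$$X[\kappa u]\xrightarrow{\,n\,}X[\kappa'v]\quad\text{in }\mathcal U(X,2h)$$
for all $\kappa,\kappa'>0$ for which both states are defined. Costs add along chains. The relation is unchanged if $u$ or $v$ is multiplied by a positive constant. It persists, at the same cost, under uniform limits in $v$.

**Lemma IV.5.** *Let $u$ be bounded.*

*(a) If $\lambda\ge0$, and $f$ is affine and independent of $x_j$, then $u\Rightarrow\lambda u+f(X)$ at cost 3.*

*(b) $u\Rightarrow\operatorname{sgn}u$ at cost 3, where $\operatorname{sgn}0=0$.*

*(c) Let $i\ne j$. Let $\psi_1,\dots,\psi_D$ be continuous, compactly supported, piecewise affine functions with at most $q$ breakpoints each. Then $u\Rightarrow u\pm\psi_D\circ\dots\circ\psi_1(X_i)$ at cost $C2^Dq$.*

*Proof.* (a) Let $\lambda>0$ and let $\delta$ be small. Contract to $X[\delta\lambda u]$, run the field $\delta f(x)e_j$ for unit time, and dilate by the factor $\kappa'/\delta$. On $E$ this gives the required state.

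Outside $E$, the second piece moves points by $O(\delta)$. Any such point that enters $I$ is within $O(\delta)$ of an endpoint, and the dilation moves it toward that endpoint. The total displacement outside $E$ is thus $O(\delta)$. Let $\delta\to0$. The case $\lambda=0$ follows by taking a limit.

(b) Contract into the middle half of $I$, apply the dilation of that smaller interval for infinite time, and rescale.

(c) Let $\psi=\pm\psi_D$. It is a sum of at most $q$ multiples of hat functions, each made of three neurons. Composing their time-$\eta$ flows gives a map $\Psi_\eta(s)=s+\eta\psi(s)+O(\eta^2)$. After scaling the hats to fit inside $I$, we obtain $u\Rightarrow\Psi_\eta(u)$ at cost $q+2$ for every bounded $u$.

Put $g=\psi_{D-1}\circ\dots\circ\psi_1(X_i)$. By induction,
$$\eta u\ \Rightarrow\ \eta u+g\ \Rightarrow\ \Psi_\eta(\eta u+g)\ \Rightarrow\ \Psi_\eta(\eta u+g)-g=\eta\big(u+\psi(g)+O(\eta)\big).$$
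Remove the factors $\eta$ and let $\eta\to0$. The costs satisfy $n_D\le2n_{D-1}+q+2$, and $n_0=3$ by (a). ∎

If a second coordinate is also flat, any continuous function can be computed at bounded cost.

**Lemma IV.6.** *Let $i,j,j'$ be distinct, and suppose $X_{j'}$ equals a constant $a'$ on $E$. For every continuous $g$, we have $0\Rightarrow g(X_i)$ at a cost bounded by an absolute constant. The fields used involve only the coordinates $i,j,j'$.*

*Proof.* Let $\operatorname{tri}$ be the 4-periodic function equal to $1-|s|$ on $[-2,2]$. We claim that, if $u$ has values in a compact subset of $(0,\infty)$ and $t\ge0$, then
$$u\Rightarrow u\operatorname{tri}(t/u)\quad\text{at cost }3.\tag{3}$$

Put $\operatorname{clip}(s)=\sigma(s+1)-\sigma(s-1)-1$. Contract to $X[\delta u]$ and run for time $t$ the system
$$\dot x_j=-\delta\operatorname{clip}\big((x_{j'}-a')/\delta^3\big),\qquad\dot x_{j'}=\delta(x_j-a).$$
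On a bounded set this takes four neurons: two for the clip, one for $x_j$, and one for both constant terms. Every point moves by $O(\delta)$.

On $E$, write $x_j=a+\delta y$ and $x_{j'}=a'+\delta^2z$. Then
$$\dot y=-\operatorname{clip}(z/\delta),\qquad\dot z=y,\qquad(y,z)(0)=(u,0).$$
The energy $y^2/2+\int_0^z\operatorname{clip}(r/\delta)\,dr$ is conserved. Hence $|y|=u-O(\delta)$ in the strip $|z|\le\delta$, and each passage through the strip takes time $O(\delta)$. Between passages, $y$ moves at unit speed to the opposite value. So $y(t)\to u\operatorname{tri}(t/u)$ uniformly as $\delta\to0$. Dilating by $\kappa'/\delta$, as in Lemma IV.5(a), proves (3).

For any bounded $u$, apply (3) to $1+u/(4m)$ with $t=4m$, and let the integer $m$ tend to infinity. Since $4m/(1+u/(4m))=4m-u+O(1/m)$, we obtain $u\Rightarrow\operatorname{tri}(u)$ at cost 6.

The function
$$\operatorname{st}(s)=s+\operatorname{tri}\big(s-1+\operatorname{sgn}\operatorname{tri}(s-1)\big)$$
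equals $s$ on $2\mathbb Z$ and equals $2l+1$ on $(2l,2l+2)$. By the preceding step and Lemma IV.5(a),(b), we have $0\Rightarrow\operatorname{st}(mX_i)+\beta$ at bounded cost, for all $m$ and $\beta$.

The variable $\operatorname{st}(mX_i)$ takes finitely many integer values $k$. Choose a transcendental $\beta$ with $k+\beta>|g(k/m)|$ for all of them. The numbers $1/(k+\beta)$ are linearly independent over $\mathbb Q$, since a nonzero rational function with rational coefficients cannot vanish at $\beta$. By (F4), some $t\ge0$ satisfies
$$\big|(k+\beta)\operatorname{tri}\big(t/(k+\beta)\big)-g(k/m)\big|\le1/m$$
for all these $k$. Apply (3) with this $t$. Since $|\operatorname{st}(mX_i)/m-X_i|\le1/m$, the result tends uniformly to $g(X_i)$ as $m\to\infty$. ∎

We use this to add an arbitrary function of one coordinate to another.

**Lemma IV.7.** *Let $X$ have values in $[-1,2]^d$, let $i\ne k$, and let $g$ be a bounded Borel function. Then $X\xrightarrow{n}X+g(X_i)e_k$ in $\mathcal U(X,\|g(X_i)\|+Ch)$, with $n\le Ch^{-4/3}$.*

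*Proof.* By density we may assume that $g$ is continuous. Since $d\ge4$, there are two further indices $j,j'$. Apply Lemma IV.4 to $X_j$ and $X_{j'}$. For each of the $Ch^{-4/3}$ pairs of intervals $I,I'$, with midpoints $a,a'$, put $E=\{X_j\in I,\ X_{j'}\in I'\}$. We show how to add $1_Eg(X_i)e_k$ with $C$ pieces.

Collapse both intervals. Run $\delta(x_{j'}-a')e_j$ for unit time, dilate $I$ for infinite time, and let $\delta\to0$. Points with $X_j\in I$ and $X_{j'}\notin I'$ end at the endpoints of $I$. We therefore reach a state $\hat X$ with $\{\hat X_j\in I\}=E$ and $(\hat X_j,\hat X_{j'})=(a,a')$ on $E$. Lemma IV.6 now leads to $\hat X[\kappa g(X_i)]$ for some $\kappa>0$.

Take an actual path from $X$ whose endpoint $X'$ is close to this last state. It stays within $Ch$ of $X$, and its fields neither depend on $x_k$ nor change it. Run $\kappa^{-1}\zeta(x_j)e_k$ for unit time, and then run the path backward. The outcome is exactly
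$$X+\kappa^{-1}\zeta(X_j')e_k .$$
It tends to $X+1_Eg(X_i)e_k$ as $X'\to\hat X[\kappa g(X_i)]$.

This leaves the coordinates $i,j,j'$ unchanged, so the pairs can be treated in succession. The sets $E$ are disjoint, which gives the stated radius. ∎

The next proposition will load the itineraries.

**Proposition IV.8.** *Let $X=\mathrm{id}$, and let $Y$ be any state with values in $[0,1]^d$. Then $X\xrightarrow{n}Y$ in $\mathcal U(X,C(h+\|Y-X\|))$, with $n\le Ch^{-4/3}$.*

*Proof.* Choose a grid $o+h\mathbb Z^d$ whose hyperplanes are $\mu_0$-null. Let $\bar X$ be the centre of the grid cube containing $X$. To *round* a coordinate means to collapse each of its grid intervals. This takes $C/h$ pieces and moves points by at most $h$.

For an integer $m\ge1$, put $\nu_i=\lfloor m(X_i-o_i)/h\rfloor$. The vector $\nu$ takes finitely many values and determines $\bar X$. By density, we may assume that $Y$ is a function of $\nu$ for some $m$, and that $Y_1$ is an injective function of $\nu$. Choose $\eta_i>0$ such that $h,\eta_1,\dots,\eta_d$ are linearly independent over $\mathbb Q$ and $\sum_i\eta_i|\nu_i|<h/4$.

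We first reach $X'=\bar X+(\eta\cdot\nu)e_2$. Contract each grid interval of the first coordinate for a finite time $s$. This applies a homeomorphism $\phi_s$, and $\phi_s(X_1)\to\bar X_1$ almost surely as $s\to\infty$. Using Lemma IV.7 $d-1$ times, turn the first coordinate into
$$Z=\phi_s(X_1)+\sum_{i\ge2}\eta_i\nu_i .$$

Let $\rho>0$ be less than $h/4$ and less than half of every gap between values of $\bar X_1+\sum_{i\ge2}\eta_i\nu_i$. On $\Omega_s=\{|\phi_s(X_1)-\bar X_1|<\rho\}$, the value nearest to $Z$ determines $\nu_2,\dots,\nu_d$. Then $Z$ also determines $\phi_s(X_1)$, and hence $\nu_1$. So $\eta\cdot\nu=g(Z)$ on $\Omega_s$, for a Borel function with $|g|\le h$.

Round the coordinates $2,\dots,d$, add $g(Z)$ to the second, and round the first. The result equals $X'$ on $\Omega_s$ and is everywhere within $Ch$ of $X$. Letting $s\to\infty$, we reach $X'$.

Now $X_2'$ determines $\nu$, so Lemma IV.7 sets each coordinate $k\ne2$ to $Y_k$. Since $Y_1$ determines $\nu$, one more application sets the second coordinate to $Y_2$. ∎

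To read the itineraries we use the zigzags $S_m(s)=\operatorname{dist}(ms,2\mathbb Z)$, which satisfy $S_m\circ S_n=S_{mn}$ for positive integers $m,n$. Define
$$\Gamma(z)=\big(z,S_b(z),S_{b^2}(z),\dots,S_{b^{d-1}}(z)\big),\qquad z\in[0,1].$$

**Proposition IV.9.** *Let $X$ take finitely many values in $[0,1]^d$, and let $Y=\Gamma(S_{4b}(X_d))$. Then $X\xrightarrow{n}Y$ in $\mathcal U(X,C(h+\|Y-X\|))$, with $n\le h^{-2/3}\omega(h)$.*

*Proof.* Let $m\le4b^d$ be a power of two, and put $D=\lceil\sqrt{\log_2(4b^d)}\,\rceil$. Then $S_m$ is a composition of $D$ maps $S_q$ with $q\le2^D$. On $[0,1]$, each factor agrees with a function as in Lemma IV.5(c) having at most $q+3$ breakpoints. Hence $0\Rightarrow S_m(X_i)$ at cost $C4^D\le\omega(h)$. The same holds for $\pi\circ S_m$, where $\pi$ is the projection onto a compact interval.

Suppose that $i\ne j$, and that every $Y_k$ with $k\ne i$ is such a zigzag of the current $i$th coordinate. We define a *sweep* with source $i$ and register $j$. Apply Lemma IV.4 to the current $j$th coordinate, and treat its intervals $I$ one at a time. Writing $X$ for the current state and $E=\{X_j\in I\}$, proceed as follows.

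1. Let $\pi$ be the projection onto the convex hull of the values of $X_j$ on $E$. This hull is a compact subset of $I$. Collapse $I$.
2. For each $k\ne i,j$, use Lemma IV.5 to bring the register to $a+\kappa(Y_k-X_k)$. Run $\kappa^{-1}\zeta(x_j)e_k$ for unit time, and collapse $I$ again. This moves $X_k$ to $Y_k$ on $E$.
3. Use Lemma IV.5, with $\kappa'=1$, to bring the $j$th coordinate to $\pi(Y_j)$ on $E$.

A sweep takes $h^{-2/3}\omega(h)$ pieces. It leaves coordinate $i$ unchanged and sets each coordinate $k\ne i,j$ to $Y_k$. It leaves coordinate $j$ between its old value and $Y_j$. Up to an $L^2$ error $Ch$ from the active slab, each coordinate stays between its initial and target values throughout.

First sweep with $(i,j)=(d,2)$, using $Y_k=S_{4b^k}(X_d)$. Since $d\ge4$, coordinates 1 and 3 become $Y_1$ and $Y_3$. Then sweep with $(i,j)=(1,3)$, using $Y_k=S_{b^{k-1}}(Y_1)$. The third coordinate returns to $Y_3$, so the final state is $Y$. ∎

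A Lipschitz field can be followed for some time without reading the memory. Let $\Lambda$ be the largest power of two not exceeding $h^{-2/(3d)}$, and put $\tau=h/\log^4(1/h)$. Extend $V$ by zero for $t>T$. The next proof approximates displacements over dyadic time intervals, as is also done in [11].

**Proposition IV.10.** *Suppose that $|V|\le L$ and each $V_t$ is $L$-Lipschitz, and let $s\ge0$. There are at most $Ch^{-2/3}$ pieces, divided into $\Lambda$ consecutive groups, with the following property. For every $x\in[0,1]^d$, the trajectory from $x$ stays within $h/8$ of $F_{s+l\tau,s}(x)$ throughout the $l$th group.*

*Proof.* Put $U_l=(F_{s+l\tau,s}-\mathrm{id})/\tau$. For a dyadic interval $J=[l,l+\lambda]\subset[0,\Lambda]$ with $\lambda\ge1$, the map $U_{l+\lambda}-U_l$ is bounded by $C\lambda$ and is $C\lambda$-Lipschitz. By (F2), it is within $C$ on $[0,1]^d$ of a map $G_J$ whose components are sums of $\lambda^d$ neurons of total size $C\lambda^{(d+3)/2}$.

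Set $H_J=G_J$ if $\lambda=1$. Otherwise set $H_J=G_J-G_{J'}-G_{J''}$, where $J',J''$ are the halves of $J$. Then $|H_J|\le C$ on the cube. After splitting large neurons, each component of $H_J$ is a sum of at most $C\lambda^d$ neurons of size at most $\lambda^{(3-d)/2}$. By Lemma A.1, they can be ordered so that all partial sums are bounded by $C\log^3(1/h)$ on the cube.

The $l$th group lists, component by component and in this order, the terms of those $H_J$ whose interval has right endpoint $l$. There are $O(\log(1/h))$ such intervals. The sum of the first $l$ groups telescopes to $\sum G_J$ over the maximal dyadic subintervals of $[0,l]$, and is thus within $C\log(1/h)$ of $U_l$. So every partial sum ending in the $l$th group is within $C\log^3(1/h)$ of $U_l$.

Call the listed vector fields $f_1,f_2,\dots$. Summing over $\lambda$, there are at most $C\Lambda^d\le Ch^{-2/3}$ of them, and their total size is at most $C\Lambda^{(d+3)/2}$. Run each field $\tau f_r$ for unit time. Compare the trajectory $x(t)$ with
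$$\tilde x(t)=x+\tau\int_0^tf_{\lceil r\rceil}(x)\,dr .$$
Since $|\tilde x(t)-x|\le C\tau\Lambda$, Grönwall's inequality gives
$$|x(t)-\tilde x(t)|\le C\tau\Lambda\big(e^{C\tau\Lambda^{(d+3)/2}}-1\big)\le C\tau .$$
Here we used $\tau\Lambda^{(d+5)/2}\le h^{1-(d+5)/(3d)}\le h^{1/4}$. The total error is at most $C\tau\log^3(1/h)$, which is below $h/8$ for small $h$. ∎

The last preliminary result is the lower bound. Its idea is that, among $\epsilon^{-2/3}$ atoms in general position, one constant control acts nonlinearly on very few.

**Proposition IV.11.** *The lower bounds in Theorem IV.1(i) hold, even for all $d\ge2$.*

*Proof.* Rescale so that $[0,1]^d\subset B_R$. Put $n=\lfloor\epsilon^{-2/(3d)}\rfloor$ and $M=n^d$. For small $\epsilon$, both $\sqrt M\epsilon$ and $50\epsilon$ are at most $1/M$.

*The atoms.* There are $1/(2n)$-separated points $z_1,\dots,z_M\in[0,1]^d$ such that
$$\text{every slab of width }w\text{ contains at most }C(Mw+\log M)\text{ of them.}\tag{4}$$
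To see this, divide the cube into $M$ equal cubes, and choose one point uniformly and independently in the concentric half-size cube of each. A fixed slab of width $3\log M/M$ contains $O(\log M)$ points on average. There is a family of $M^C$ such slabs in which the part inside the cube of any slab of width $\log M/M$ lies in a single member. Chernoff's inequality and a union bound give a configuration with $O(\log M)$ points in each member. This implies (4).

*The curves.* Let $s(t)$ start at 0 and oscillate between 0 and $50\epsilon$ at speed $v$. Let $\chi:\mathbb R^d\to[0,1]$ be 8-Lipschitz, equal to 1 on $B_{1/8}$, and supported in $B_{1/4}$. For $\xi\in\{0,1\}^M$, put
$$V_t(x)=\dot s(t)\sum_i\xi_i\,\chi(n(x-z_i))\,e_1,\qquad\mu_0=\frac1M\sum_i\delta_{z_i}.$$
The atoms follow $\gamma_i(t)=z_i+\xi_is(t)e_1$. The curve belongs to $\mathcal C_{\rm bdd}$ if $v=L$, and to $\mathcal C_{\rm lip}$ if $v=L/(8n)$.

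Suppose a control tracks this curve within $\epsilon$, and let $x_i(t)$ be its trajectory from $z_i$. At each time some optimal plan is a permutation, and it moves no atom by more than $\sqrt M\epsilon\le1/M$. So each $x_i(t)$ lies in one of the disjoint closed balls of radius $2/M$ about the points $z_l$. By continuity it stays in its own ball, and the permutation is the identity. Thus
$$|x_i(t)-z_i|\le\frac2M,\qquad\frac1M\sum_i|x_i(t)-\gamma_i(t)|^2\le\epsilon^2.\tag{5}$$

*Most atoms undergo little distortion.* Call an interval on which $s$ increases from 0 to $50\epsilon$ an *ascent*. Suppose that some ascent consists of $k\le c_0M/\log M$ intervals of constant control, where $c_0$ is a small constant.

For each of these intervals, discard the atoms whose $z_i$ is within $2/M$ of one of the at most $d$ hyperplanes where a neuron has its kink. By (4), there are at most $C\log M$ of them. Divide the others into at most $2^d$ classes according to which neurons are active at $z_i$. By (5), all atoms of a class $\mathcal S$ obey one affine ODE on the interval. They therefore undergo one map $x\mapsto x+Px+p$.

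Their positions at the start of the interval satisfy $|Px_i+p|\le4/M$, so $|P(x_i-x_{i'})|\le8/M$. Let $|P|$ be the operator norm. If $P\ne0$, the points $z_i$ of the class lie in a slab of width $(8/|P|+4)/M$, normal to a top right singular vector of $P$. By (4),
$$\#\mathcal S\le C_1(1/|P|+\log M).$$
Discard the classes with $\#\mathcal S\le2C_1\log M$. Every other class satisfies $|P|\,\#\mathcal S\le2C_1$, and hence $|P|\le1$ and $|p|\le C$.

Sum this inequality over classes and intervals. Among the atoms never discarded, at most $Ck$ have $\sum|P|>1$ along the ascent. Discard these too. Finally, discard the atoms with $|x_i-\gamma_i|>5\epsilon$ at either end of the ascent; by (5), there are at most $2M/25$. For small $c_0$, at most $M/10$ atoms have been discarded in total.

*Counting.* For each interval, record which neurons are active at each $z_i$. There are at most $(M+1)^{d(d+1)}$ possibilities. Also record $(P,p)$ to accuracy $\epsilon^2$ for each retained class, and zero for the other activation patterns. Altogether there are at most $e^{Cc_0M}$ possible records.

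Apply the recorded maps successively to $z_i$, and call the result $y_i$. For a retained atom, the error relative to its true position starts at no more than $5\epsilon$. Across one interval it obeys
$$e_{\rm new}\le(1+|P|+C\epsilon^2)\,e_{\rm old}+C\epsilon^2 .$$
The final error is at most $3(5\epsilon+Ck\epsilon^2)\le16\epsilon$. Therefore
$$|y_i-z_i-50\epsilon\,\xi_ie_1|\le21\epsilon .$$
Testing whether $(y_i-z_i)\cdot e_1>25\epsilon$ thus recovers at least nine tenths of the bits of $\xi$ from the record.

A Hamming ball of radius $M/10$ contains at most $2^{M/2}$ words, and $e^{Cc_0M}2^{M/2}<2^M$ for small $c_0$. So for some $\xi$, every tracking control has more than $c_0M/\log M$ constant intervals within each ascent. There are at least $cv/\epsilon$ disjoint ascents. Hence
$$\mathcal N(\mu,\epsilon)\ge\frac{c\,vM}{\epsilon\log M}.$$
The two choices of $v$ give the two exponents. ∎

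We can now assemble the main result.

*Proof of Theorem IV.1.* By Proposition IV.11, only the upper bounds remain. Translations and dilations of space preserve the form of (1), so we may assume that all $\mu_t$ are supported in $[1/4,3/4]^d$. We construct controls with error $Ch$, where $h$ is comparable to $\epsilon$. In part (i), we choose $h$ so that $Ch\le\epsilon$.

*Coding itineraries.* A *cell* is a half-open cube of the grid $h\mathbb Z^d$ inside $[0,1)^d$. The map $S_b$ sends each interval $[lh,(l+1)h]$ affinely onto $[0,1]$. By induction over the coordinates, each cell $Q$ has a compact interval $J_Q\subset[0,1]$ such that $\Gamma(J_Q)\subset\overline Q$ and $\Gamma_d(J_Q)$ is the whole $d$th side of $\overline Q$.

Let $\Phi^0,\dots,\Phi^{K-1}$ be continuous maps of $\mathbb R^d$ whose last components satisfy
$$\text{the interval }\Phi^k_d(\Gamma(J_Q))\text{ has length at least }h/2\text{ for all }k\text{ and }Q.\tag{6}$$
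Then $S_{4b}\circ\Phi^k_d\circ\Gamma$ maps each $J_Q$ onto $[0,1]$. Given cells $Q_0,\dots,Q_K$, we can therefore choose $z_k\in J_{Q_k}$, backward from $k=K$, such that the points $Y^k=\Gamma(z_k)$ satisfy
$$Y^k\in\overline{Q_k},\qquad Y^{k+1}=\Gamma\big(S_{4b}(\Phi^k_d(Y^k))\big).\tag{7}$$
Fix one choice for each sequence of cells. If the $Q_k$ are Borel functions of the initial point $x$, the $Y^k$ become states with finitely many values.

*The class $\mathcal C_{\rm bdd}$.* Take $K=b$ and $t_k=kT/K$, and let $Q_k(x)$ be the cell of $F_{t_k,0}(x)$. Take $\Phi^k=\mathrm{id}$, which satisfies (6). Then
$$\|Y^0-\mathrm{id}\|\le Ch,\qquad\|Y^{k+1}-Y^k\|\le Ch,\qquad\sup_{t\in[t_k,t_{k+1}]}W_2(Y^k_\#\mu_0,\mu_t)\le Ch.\tag{8}$$

Proposition IV.8 takes $\mathrm{id}$ to $Y^0$. By (7), Proposition IV.9 takes $Y^k$ to $Y^{k+1}$. Each step takes place in a ball of radius $Ch$ about its initial state. Join them by Lemma IV.3. Run the step from $Y^k$ during $[t_k,t_{k+1}]$, and run the loading at the start of the first interval. The error is at most $Ch$ at all times, and the number of pieces is at most
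$$Ch^{-4/3}+Kh^{-2/3}\omega(h).\tag{9}$$
With $K=1/h$, this is at most $h^{-5/3}\omega(h)$.

*Part (ii).* Let $t_0<\dots<t_K$ be the given partition. Glue optimal plans to obtain random vectors $Z_0,\dots,Z_K$ with laws $\mu_{t_k}$ and $\mathbb E|Z_{k+1}-Z_k|^2\le\epsilon^2$.

Since $\mu_0$ is atomless, each cell can be split into finitely many Borel sets with any prescribed masses of the right total. We can thus define $(Q_0(x),\dots,Q_K(x))$, with $x\in Q_0(x)$, so that its law under $\mu_0$ is that of the sequence of cells of $(Z_0,\dots,Z_K)$. With $\Phi^k=\mathrm{id}$, the bounds (8) hold again, and (9) is the assertion.

*The class $\mathcal C_{\rm lip}$.* Take $t_k=k\Lambda\tau$ and $K=\lceil T/(\Lambda\tau)\rceil$, and let $Q_k(x)$ be the cell of $F_{t_k,0}(x)$. Let $\Phi^k$ be the composition of the pieces from Proposition IV.10 with $s=t_k$.

We check (6). For small $h$, the map $F_{t_{k+1},t_k}-\mathrm{id}$ has Lipschitz constant at most $e^{L\Lambda\tau}-1\le1/(4\sqrt d)$. The set $\Gamma(J_Q)$ contains two points at distance at most $\sqrt d\,h$ whose last coordinates differ by $h$. After applying $\Phi^k$, those coordinates differ by at least $h-h/4-2(h/8)=h/2$.

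Now use the chain
$$\mathrm{id}\to Y^0\to\Phi^0(Y^0)\to Y^1\to\Phi^1(Y^1)\to\cdots\to Y^K,$$
given by Propositions IV.8, IV.10 and IV.9. During the $l$th group of $\Phi^k$, the state is uniformly within $h/8$ of $F_{t_k+l\tau,t_k}(Y^k)$, and hence within $Ch$ of $F_{t_k+l\tau,0}$. In particular, $\Phi^k(Y^k)$ lies in $[0,1]^d$ and within $Ch$ of $Y^{k+1}$. So Proposition IV.9 applies with radius $Ch$.

Join the steps by Lemma IV.3. Run the $l$th group during $[t_k+(l-1)\tau,\,t_k+l\tau]$, and run the step to $Y^{k+1}$ at the end of the last of these intervals. The loading is run at the start of the first interval. The error is at most $Ch$ on $[0,T]$, and the number of pieces is again bounded by (9). Since
$$K\le Ch^{-1+2/(3d)}\log^4(1/h),$$
this number is at most $h^{-5/3+2/(3d)}\omega(h)$. ∎

Finally, we pass to general activations by means of (F1).

*Proof of Corollary IV.2.* The functions $t\mapsto\int(|x|-R)_+^2\,d\mu_t$ are continuous and decrease to zero as $R\to\infty$. By Dini's theorem, the convergence is uniform. Projecting onto a large ball therefore changes the curve by at most $\epsilon/3$ and leaves $\mu_0$ unchanged.

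The projected curve is uniformly continuous, so Theorem IV.1(ii) gives a ReLU control that tracks it within $\epsilon/3$. The supports of the resulting solution lie in one compact set. Cutting off the field outside that set gives a field satisfying Assumption III.1 with the same solution. By (F1), the activation $\sigma$ tracks this solution within $\epsilon/3$.

A geodesic with endpoints supported in $B_R$ stays supported in $B_R$ and has length at most $2R$. The last claim follows from Theorem IV.1(ii) with $K\le C/\epsilon$. ∎

## V. CONCLUSION

For ReLU neural ODEs in dimension at least four, trajectory approximation has switching exponent $5/3-2/(3d)$ for fields with a prescribed Lipschitz constant, and $5/3$ for fields of prescribed size only. From a compactly supported atomless measure, every continuous curve can be followed.

The upper and lower bounds still differ by a subpolynomial factor, and the lower bounds use atomic initial measures that depend on $\epsilon$. We have not determined the optimal exponents for $d\le3$, for other activations, or under a bound on the weights.

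## APPENDIX

The following lemma was used in Proposition IV.10. Its first step adapts the discrepancy method for zonoids and shallow networks of [21], [22]. Here $\|\cdot\|_\infty$ is the supremum norm on $[0,1]^d$.

**Lemma A.1.** *Let $d\ge3$, and let $f_1,\dots,f_n$ be ReLU neurons of size at most 1, with sum $f$. They can be ordered so that every partial sum has norm at most*
$$2\|f\|_\infty+Cn^{1/2-3/(2d)}\log^3(2n).$$

*Proof.* Write $f_i=\gamma_i\sigma(v_i\cdot(x,1))$. We first show that every subfamily admits signs $\xi_i=\pm1$ with
$$\Big|\sum\xi_i\Big|\le C,\qquad\Big\|\sum\xi_if_i\Big\|_\infty\le\Delta:=Cn^{1/2-3/(2d)}\log^{3/2}(2n).\tag{10}$$

Start from $\xi=0$, and call $i$ *live* if $|\xi_i|<1$. Suppose that $s$ indices are live, with $s$ above a large constant. At least $s/(2d+2)$ of their vectors $v_i$ lie on one facet of $[-1,1]^{d+1}$. Order these by (F3).

Integrating the bound of (F3) over coordinate half-spaces shows that the resulting polygonal path has length at most $Cs^{1-1/d}$. It therefore contains $cs$ disjoint blocks of $d+3$ consecutive points, each of diameter at most $Cs^{-1/d}$.

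On each block choose $\lambda\ne0$ with $\sum\lambda_i=0$ and $\sum\lambda_i\gamma_iv_i=0$; these are $d+2$ linear equations. Replace $\xi$ on the block by $\xi+t\lambda$. Here $t$ is a random variable of mean zero taking the two values at which this line leaves $[-1,1]^{d+3}$. Make these choices independently. Each block loses a live index, and $\sum\xi_i$ is preserved.

Fix $x$. A block changes $\sum\xi_if_i(x)$ only if the half-space $\{v:v\cdot(x,1)>0\}$ splits it. At most $Cs^{1-1/d}$ blocks are split, and each contributes at most $Cs^{-1/d}$. The total change is $Cn$-Lipschitz in $x$. Hoeffding's inequality and a union bound over a $1/n$-net give an outcome whose change has norm at most
$$Cs^{1/2-3/(2d)}\sqrt{\log(2n)} .$$
After $C\log(2n)$ rounds, only boundedly many indices are live. Rounding them to $\pm1$ proves (10).

Use (10) to split the family into two parts, and repeat until all parts have bounded cardinality. The resulting binary tree has depth at most $C\log(2n)$. The sum over a child differs from half the sum over its parent by at most $\Delta/2$. So the sum over a node of depth $k$ has norm at most $2^{-k}\|f\|_\infty+\Delta$.

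List the leaves from left to right. An initial segment of the list is a union of at most one node of each depth and boundedly many single neurons. Adding their norms proves the lemma. ∎
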